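# The price of detecting the nearest density

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ nominal densities and $n$ observations from a density $f$, the minimum distance test finds a nominal density whose $L_1$ distance to $f$ is at most three times the smallest one, plus a remainder of parametric order. We determine the remainder needed for every fixed factor in $[1,3)$, up to constants, for worst-case nominal densities, all $n$ and $k$, and all error probabilities $\delta\le 1/10$. The true density ranges either over all distributions on $N$ points, or over a class on the unit cube with a prescribed $L_1$ modulus of smoothness. On $N$ points, a small remainder $\epsilon$ takes a sample size of order
$$\frac1{\epsilon^2}\left(\frac{N}{\log(e+N/\log(k/\delta))}+\log\frac1\delta\right).$$
In both models, every fixed factor below three costs as much, in order, as factor one. This is the cost of density estimation, reduced by an explicit logarithm. The same rates hold for arbitrary density estimates and factors in $[1,2)$. They are attained by a test that does not need to know the modulus.

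KEY WORDS AND PHRASES: robust testing, hypothesis selection, Voronoi hypotheses, sharp oracle inequalities

## 1 Results

Let $f^{(1)},\dots,f^{(k)}$ be known densities, and let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$. Write $\|\cdot\|$ for the $L_1$ norm. We want to decide which nominal density is nearest to $f$.

Devroye, Györfi and Lugosi [8] obtained a density-free exponential error bound under the promise that $f$ lies in one of $k$ separated balls around the nominal densities. Without this promise, the hypotheses are the cells of a Voronoi partition. For these, they select the nominal density nearest to a kernel estimate $f_n$ and prove
$$\mathbb P\{\text{error}\}\le (k-1)\exp\left(-\frac n2\left([\epsilon/2-\mathbb E\|f_n-f\|]^+\right)^2\right),\tag{1}$$
where $\epsilon$ is the gap between the two smallest distances $\|f-f^{(j)}\|$. No exponential bound can hold uniformly over all densities (Barron [2], Le Cam [16]), and it is suggested in [8] that density estimation may be unavoidable here.

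To make this question precise, consider the guarantee
$$\sup_{f\in\mathcal F}\ \mathbb P\left\{\|\hat f-f\|>\alpha\min_j\|f^{(j)}-f\|+\epsilon\right\}\le\delta\tag{2}$$
over a class $\mathcal F$. We call $\hat f$ a *test* if it is always one of the nominal densities, and an *estimate* if it may be any density. Randomization is allowed. The *optimal remainder* is the infimum of those $\epsilon$ for which (2) can be achieved for every list of $k$ nominal densities, repetitions permitted. With $\alpha=1$, a test satisfying (2) finds the correct Voronoi cell with probability at least $1-\delta$ whenever the gap exceeds $\epsilon$. For $k=2$ the two requirements are the same.

For $\alpha=3$, the minimum distance test has remainder $O(\sqrt{\log(k/\delta)/n})$ over all densities (Yatracos [23], Devroye and Lugosi [9]). See [15] for recent work on its computation. Estimates can reach $\alpha=2$ with nearly the same remainder [3]. Neither factor can be lowered over the class of all densities (Bousquet, Kane and Moran [4], Chan et al. [7]). These impossibility proofs rely on samples without repeated values, so on $N$ points they only show that about $\sqrt N$ observations are necessary.

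On the other hand, one $L_1$ distance on $N$ points can be estimated at fixed confidence from about $N/(\epsilon^2\log N)$ observations, and this is optimal (Valiant and Valiant [22], Jiao, Han and Weissman [14]). Canonne et al. [6] treat the related problem of tolerant testing. These works essentially settle the finite problem for bounded $k$, fixed $\delta$ and $\alpha$ near one. A similar logarithmic gain is known for the $L_1$ norm of a signal in Gaussian white noise [18, 5, 10].

This paper determines the order of the optimal remainder for every fixed factor below the thresholds three and two, jointly in $n$, $k$ and $\delta$. We do so on finite sets and on $L_1$ smoothness classes (Theorem 2). The first step is a test that improves the threshold $\mathbb E\|f_n-f\|$ in (1) as though the sample were $\lambda$ times larger, at the cost of a factor of order $e^{-\lambda}$ in the exponent. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

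To define the test, let $K$ be a bounded, compactly supported, possibly signed kernel on $\mathbb R^d$ with $\int K=1$. Put $K_h=h^{-d}K(\cdot/h)$ and $b=\sup|K_h|$. With independent $U_i$ uniform on $[0,b]$, form the counts
$$Y_\pm(x)=\#\{i:\ U_i<\pm K_h(x-X_i)\}.$$
Let $w$ be the probability density proportional to $(\sin(t/4)/t)^4$, and put $w_\tau(t)=\tau w(\tau t)$. Fix $\lambda\ge1$ and $\tau=\sqrt\lambda$. For $u\ge0$, define
$$G_u(z_1,z_2)=\iint|t_1^2-t_2^2-u|\,w_\tau(t_1-z_1)\,w_\tau(t_2-z_2)\,dt_1\,dt_2 .$$
This function is entire and even in each variable. Hence $G_u(z_1,z_2)-G_u(0,0)=F_u(z_1^2,z_2^2)$ for an entire function $F_u$. Define the numbers $A_u(l,m)$ by
$$e^{v_1+v_2}F_u(v_1,v_2)=\sum_{l,m\ge0}A_u(l,m)\frac{v_1^lv_2^m}{l!\,m!}.\tag{3}$$
For a density $g$, set
$$T(g)=1+\frac bn\int A_{ng(x)/b}\big(Y_+(x),Y_-(x)\big)\,dx .$$
The test accepts an index $j$ that minimizes $T(f^{(j)})$.

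**Theorem 1** *There are constants $c,C$, depending only on $K$, with the following property. For a density $f$ on $\mathbb R^d$, let $\bar f=f\star|K_h|$ and*
$$B=\|f\star K_h-f\|+C\int\min\left(\bar f,\sqrt{\frac{b\bar f}{n\lambda}}\right).$$
*Then for every density $g$ and every $t\ge0$,*
$$\mathbb P\left\{\big|T(g)-\|f-g\|\big|\ge B+t\right\}\le2\exp(-ce^{-\lambda}nt^2).$$
*In particular, if the two smallest distances $\|f-f^{(j)}\|$ differ by $\epsilon$, then*
$$\mathbb P\{\text{error}\}\le2k\exp\left(-ce^{-\lambda}n\left([\epsilon/2-B]^+\right)^2\right).$$
*The same holds on a finite set with counting measure, with $K_h(x-y)$ replaced by $\mathbb I_{x=y}$ and with absolute constants.*

Up to a constant, $B$ is the usual upper bound on the expected $L_1$ error of a kernel estimate built from $n\lambda$ observations.

**Proof.** We first establish two properties of $A_u$, with constants independent of $u$ and $\lambda$. Changing either argument of $A_u$ by one changes its value by at most
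$$Ce^{\lambda/2}.\tag{4}$$
Moreover, if $Y_1,Y_2$ are independent Poisson variables with means $v_1,v_2$, and $v=v_1+v_2$, then
$$\big|\mathbb EA_u(Y_1,Y_2)-(|v_1-v_2-u|-u)\big|\le C\min(v,\sqrt v/\tau).\tag{5}$$

We have $|w(t+\mathrm iy)|\le Ce^{|y|}/(1+t^4)$, and the same bound holds for $w'$. The derivative of $|t_1^2-t_2^2-u|$ in $t_1$ is at most $2|t_1|$ in absolute value. Integration by parts therefore gives
$$|\partial_1G_u(z_1,z_2)|\le C(|z_1|+1/\tau)\,e^{\tau|\operatorname{Im}z_1|+\tau|\operatorname{Im}z_2|}.$$
Divide by $2z_1$ when $|z_1|\ge1/\tau$, and use the maximum principle when $|z_1|<1/\tau$. This yields
$$|(\partial_1F_u)(z_1^2,z_2^2)|\le Ce^{\tau|\operatorname{Im}z_1|+\tau|\operatorname{Im}z_2|}.\tag{6}$$
The same bound holds for $\partial_2F_u$.

By (3), the expectation in (5) equals $F_u(v_1,v_2)$. By (6), $F_u$ is $C$-Lipschitz on the nonnegative quadrant. It vanishes at the origin, so the left side of (5) is at most $Cv$. If $W$ has density $w$ and $z$ is real, then
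$$\mathbb E|(z+W/\tau)^2-z^2|\le C(|z|/\tau+\tau^{-2}).$$
Hence the left side of (5) is also at most $C(\sqrt v/\tau+\tau^{-2})$. Using the first bound for $v\le\tau^{-2}$ and the second otherwise proves (5).

The differences $A_u(l+1,m)-A_u(l,m)$ are the coefficients of $e^{v_1+v_2}\partial_1F_u$ in an expansion of the form (3). Apply Cauchy's formula on the circles $|v_1|=l$ and $|v_2|=m$, evaluating at zero when an index is zero. For $v_1=le^{\mathrm i\phi}$, put $y=|\operatorname{Im}\sqrt{v_1}|=\sqrt l\,|\sin(\phi/2)|$. Then
$$\operatorname{Re}v_1+\tau y=l-2y^2+\tau y\le l+\tau^2/4-y^2 .$$
By (6) and Stirling's formula, this variable contributes a factor of at most
$$\frac{l!\,e^l}{l^l}\cdot\frac{e^{\tau^2/4}}{2\pi}\int_{-\pi}^{\pi}e^{-l\sin^2(\phi/2)}\,d\phi\le Ce^{\tau^2/4}.$$
So does the other variable. This proves (4) for the first argument, and the second is treated in the same way.

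Now suppose that the number of pairs $(X_i,U_i)$ is Poisson with mean $n$. Then $Y_+(x)$ and $Y_-(x)$ are independent Poisson variables. Their means have difference $n(f\star K_h)(x)/b$ and sum $n\bar f(x)/b$. Integrating (5) shows that $\mathbb ET(g)$ is within $B$ of $\|f-g\|$. Fubini's theorem applies by (4) and $A_u(0,0)=0$.

One pair $(X_i,U_i)$ affects the counts on a set of measure at most $C/b$. By (4), adding or deleting it changes $T(g)$ by at most $C_0e^{\lambda/2}/n$. Returning to exactly $n$ pairs thus changes the mean by at most $C_0e^{\lambda/2}/\sqrt n$. If $t$ is at least twice this quantity, McDiarmid's inequality [19] gives the bound $2\exp(-e^{-\lambda}nt^2/(8C_0^2))$. For smaller $t$ this bound exceeds one.

Finally, the test can err only if one of the $k$ distances is estimated with error at least $\epsilon/2$. □

We now specify the classes. Let $\mathcal P_N$ be the class of all distributions on $N$ points. In this model the nominal distributions live on the same points. For a density on $\mathbb R^d$ and an integer $r\ge1$, the $L_1$ modulus of smoothness is
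$$\omega_r(f,h)=\sup_{|y|_\infty\le h}\left\|\sum_{j=0}^r(-1)^j\binom rjf(\cdot+jy)\right\| .$$
Let $\mathcal F_\omega$ consist of the densities supported in $[0,1]^d$ with $\omega_r(f,h)\le\omega(h)$ for $0<h\le1$. In this model the nominal densities are arbitrary.

Fix an infinitely differentiable density $f_0$, supported in $[0,1]^d$, with $f_0\ge1$ on $[1/8,7/8]^d$. Fix $A_0=A_0(d,r)\ge1$ such that $\omega_r(f_0,h)\le A_0h^r/2$. We call $\omega$ *admissible* if it is nondecreasing, $\omega(h)/h^r$ is nonincreasing, and $\omega(1)\ge A_0$. An admissible $\omega$ may tend to zero arbitrarily slowly.

Finally, put
$$\ell=\log\frac k\delta,\qquad\Lambda(N)=\log\left(e+\frac N\ell\right),\qquad\psi(N)=\sqrt{\frac{N}{n\Lambda(N)}}+\sqrt{\frac{\log(1/\delta)}n}.$$
The function $\psi$ is increasing, and $\psi(xN)\le\sqrt x\,\psi(N)$ for $x\ge1$. Our main result follows.

**Theorem 2** *Let $n\ge1$, $k\ge2$ and $0<\delta\le1/10$. Let $\epsilon^*(\mathcal F)$ be the optimal remainder, either for tests with a factor $1\le\alpha<3$, or for estimates with a factor $1\le\alpha<2$.*

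*(a) For every $N\ge2$,*
$$\epsilon^*(\mathcal P_N)\asymp\min\big(1,\psi(N)\big).$$

*(b) For every admissible $\omega$,*
$$\epsilon^*(\mathcal F_\omega)\asymp\min\left(1,\ \inf_{0<h\le1}\big(\omega(h)+\psi(h^{-d})\big)\right).$$

*The implied constants depend only on $\alpha$ and, in (b), on $d$ and $r$. The upper bounds are attained by tests with $\alpha=1$. In (b) the test does not depend on $\omega$.*

**Proof of the upper bounds.** A remainder of $2$ is trivial, so we may ignore the minimum with $1$.

We begin with (b). Let $V$ be uniform on $[-1,1]^d$, and define $K$ by
$$(f\star K_h)(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj\mathbb Ef(x+jhV).$$
This kernel is bounded and compactly supported, and $\|f\star K_h-f\|\le\omega_r(f,h)$. For $h\le1$ and $f$ supported in the unit cube, the Cauchy–Schwarz inequality gives $\int\sqrt{\bar f}\le C$.

Fix $h\le1$, and write $N=h^{-d}$ and $\Lambda=\Lambda(N)$. We claim that there are statistics $T_{h,j}$ such that, with probability at least $1-\delta/(2N)$,
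$$\max_j\big|T_{h,j}-\|f-f^{(j)}\|\big|\le\omega_r(f,h)+C_1\psi(N).\tag{7}$$

If $N\le\ell$, take $T_{h,j}=\|f_n-f^{(j)}\|$, where $f_n$ is the kernel estimate. The left side of (7) is at most $\|f_n-f\|$. Its mean is at most $\omega_r(f,h)+C\sqrt{N/n}$. By McDiarmid's inequality, it exceeds its mean by at most $C\sqrt{\log(2N/\delta)/n}$ with the required probability. Since $\Lambda\le2$, this gives (7).

If $N>\ell$, take $T_{h,j}=T(f^{(j)})$ with $\lambda=\max(1,\Lambda/2)$. Then $B\le\omega_r(f,h)+C\sqrt{N/(n\Lambda)}$. Apply Theorem 1 with $t^2=e^\lambda\log(4kN/\delta)/(cn)$. We have
$$e^\lambda\le C\sqrt{N/\ell},\qquad\log(4kN/\delta)\le C\ell\Lambda,\qquad\Lambda^2\le C\sqrt{N/\ell}.$$
Thus $t^2\le CN/(n\Lambda)$, and the union bound over $j$ gives (7).

We choose the bandwidth by Lepski's method [17]. We may assume $C_1\ge2^r$. Put $h_i=2^{-i}$ and $\psi_i=\psi(2^{id})$, and let $I\ge0$ be the first index with $\psi_I\ge1$. With probability at least $1-\delta$, (7) holds for all of $h_0,\dots,h_I$. Let $i(j)$ be the smallest $i\in\{0,\dots,I\}$ such that
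$$|T_{h_i,j}-T_{h_{i'},j}|\le4C_1\psi_{i'}\quad\text{for all }i\le i'\le I .$$
Accept an index $j$ minimizing $T_{h_{i(j)},j}$.

Let $i^*$ be the first index with $\omega_r(f,h_i)\le C_1\psi_i$. Since $\omega_r\le2^r$, we have $i^*\le I$. For $i\ge i^*$, the right side of (7) is at most $2C_1\psi_i$. Hence $i(j)\le i^*$, and $T_{h_{i(j)},j}$ has error at most $6C_1\psi_{i^*}$. The selected density is therefore within $12C_1\psi_{i^*}$ of the smallest distance.

Take any $h\le1$. If $h\le2h_{i^*}$, then $\psi_{i^*}\le2^{d/2}\psi(h^{-d})$. Otherwise $i^*\ge1$ and $\psi_{i^*}\le2^{d/2}\psi_{i^*-1}\le2^{d/2}\omega_r(f,h)$. This proves the upper bound in (b).

On $N$ points there is no smoothing bias, $b=1$, and $\sum_x\sqrt{f(x)}\le\sqrt N$. The proof of (7) applies without the term $\omega_r$, and gives the upper bound in (a). □

The lower bounds rest on two lemmas. The first takes two laws with the same mean and perturbs them slightly, so that their Poisson mixtures become exponentially close.

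**Lemma 1** *For every $0<\gamma<1$ there are laws $\nu_0,\nu_1$ on $\mathbb R$ with finite second moments, and a constant $c_\gamma>0$, with the following properties. First,*
$$\int|x|\,d\nu_0\le\gamma,\qquad\int|x-1|\,d\nu_1\le1+\gamma,\qquad\int|x|\,d\nu_1\ge2-\gamma .$$
*Second, let $v>0$ and $a\ne0$, and let $P_j$ be the mixed Poisson law with random mean $v(1+a\xi)^2$, where $\xi\sim\nu_j$. Then*
$$\tfrac12\|P_0-P_1\|\le\exp\left(1-\frac{c_\gamma}{va^2}\right).$$

**Proof.** Let $\mu_0$ be the point mass at $0$. Let $\mu_1$ put mass $1-\gamma/4$ at $1$ and mass $\gamma/4$ at $1-4/\gamma$. Both laws have mean zero, and for them the three integrals equal $0$, $1$ and $2-\gamma/2$.

Take a real Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]$. For $0<\tau\le1$, put $\chi_\tau(x)=\tau\chi(\tau x)$ and $u=(\mu_1-\mu_0)\star\chi_\tau$. The measure $\mu_1-\mu_0$ has bounded support and annihilates affine functions. Taylor's formula gives $|u(x)|\le C\tau^3(1+\tau|x|)^{-3}$, with $C$ depending on $\gamma$. Hence $\int(1+|x|)|u|=O(\tau)$.

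Since $\int u=0$, we may put $m=\int u^+=\int u^-$ and define
$$\nu_0=\frac{\mu_0+u^+dx}{1+m},\qquad\nu_1=\frac{\mu_1+u^-dx}{1+m}.$$
All moments are finite, because $u$ is a Schwartz function. Fix $\tau$ so small that the three inequalities hold.

The Fourier transform of $\nu_1-\nu_0=(\mu_1-\mu_0-u\,dx)/(1+m)$ vanishes on $[-\tau,\tau]$, and that of $w_\tau$ is supported there. Thus $(\nu_1-\nu_0)\star w_\tau=0$.

Let $H$ be bounded together with each of its derivatives, and put $RH=H-H\star w_\tau$. The operator $R$ preserves integrals against $\nu_1-\nu_0$, commutes with differentiation, and satisfies $\sup|RH|\le C_2\sup|H'|$. Iterating, we get for every $j\ge0$
$$\left|\int H\,d(\nu_1-\nu_0)\right|\le2C_2^j\sup_{\mathbb R}|H^{(j)}|.\tag{8}$$

Given numbers $|\varphi_l|\le1$, let
$$H(z)=e^{-\zeta}\sum_{l\ge0}\varphi_l\frac{\zeta^l}{l!},\qquad\zeta=v(1+az)^2 .$$
With $\beta=\sqrt{2v}\,|a|$, we have $|H(x+\mathrm iy)|\le e^{|\zeta|-\operatorname{Re}\zeta}=e^{\beta^2y^2}$. For $j\ge1$, Cauchy's estimate on circles of radius $\sqrt j/\beta$ gives $\sup_{\mathbb R}|H^{(j)}|\le(e\beta\sqrt j)^j$.

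Choose $j=\lfloor(e^2C_2\beta)^{-2}\rfloor$. The right side of (8) is then at most $2e^{-j}$, also when $j=0$. The supremum of the left side over $(\varphi_l)$ is $\|P_0-P_1\|$. □

**Lemma 2** *Consider tests with $1\le\alpha<3$, or estimates with $1\le\alpha<2$, where an estimate may take any value in $\mathbb R^N$. There are $c,C$, depending only on $\alpha$, such that the following holds for $n,k,\delta$ as in Theorem 2. If $N\ge2$ and $0<\epsilon\le c\min(1,\psi(N))$, then there are $k$ nominal distributions on $N$ points for which (2) is impossible. This remains true when $\mathcal F$ contains only the distributions within $L_1$ distance $C\epsilon$ of the uniform one.*

**Proof.** Put $\eta=(3-\alpha)/10$ for tests and $\eta=(2-\alpha)/10$ for estimates. Let $q_0=\lceil4/\eta\rceil$, and take the laws of Lemma 1 with $\gamma=\eta/(200(q_0+1))$. We will choose a large even integer $M_0$ and a small $t_0>0$, and then $c$. All of them depend only on $\alpha$.

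*Two-point case.* Write $\psi(N)=\psi'+\psi''$ for the two terms in the definition of $\psi$. Suppose that $N<q_0M_0$ or $\psi''\ge\min(1,\psi')$. For small $c$, we then have $\epsilon\le1/4$ and $32n\epsilon^2\le\frac14\log(1/\delta)$.

Use the two distributions $(1\pm2\epsilon\sigma_i)/N$, where the $\sigma_i\in\{-1,0,1\}$ sum to zero and at most one of them vanishes. Their distance exceeds $2\epsilon$, so (2) would distinguish them with error at most $\delta$. Their Kullback–Leibler divergence is at most $32\epsilon^2$. By the Bretagnolle–Huber inequality [21, Theorem 2.2], one of the two error probabilities is at least $\frac14e^{-32n\epsilon^2}\ge\frac14\delta^{1/4}>\delta$.

From now on we may assume that $N\ge q_0M_0$, that $\log(1/\delta)<n$, and that $\epsilon\le2c\min(1,\psi')$.

*The nominal distributions.* We distinguish two cases.

- In case I, $k<q_0$ or $k\le1/\delta$. Then $\ell\le C\log(1/\delta)$. Set $q=2$ and $m=1$.
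- In case II, $k\ge q_0$ and $k>1/\delta$. Then $\ell\le2\log k$. Set $q=q_0$ and $m=\min(\lfloor\log_qk\rfloor,\lfloor N/(qM_0)\rfloor)$, so that $N/m\le C(1+N/\ell)$.

Let $M\ge M_0$ be the largest even integer not exceeding $N/(qm)$. Form $m$ blocks, each made of $q$ groups of $M$ points. Give the sign $\sigma_i=1$ to half of each group and $\sigma_i=-1$ to the other half. Unused points get $\sigma_i=0$. With $S=mM$, we have $N/(2q)\le S\le N/q$.

A vector $\theta\in\{1,\dots,q\}^m$ marks one group in each block. Let $e_i(\theta)$ be $1$ on marked points and $0$ elsewhere. Put
$$a=\frac{q\epsilon}\eta,\qquad D=\frac{2aS}N,\qquad p^\theta_i=\frac{1+2a\sigma_ie_i(\theta)}N .$$
For small $c$ these are $q^m\le k$ probability vectors. Each is at distance $D$ from the uniform one, and $\epsilon\le\eta D\le2\epsilon$.

*The true distribution.* Draw $\theta$ uniformly. Given $\theta$, draw independent $\xi_i\sim\nu_{e_i(\theta)}$, with $\xi_i=0$ at unused points. Let
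$$W_i=(1+a\sigma_i\xi_i)^2,\qquad p_i=\frac{W_i}{\sum_jW_j}.$$
Given $\xi$, draw independent Poisson counts $Y_i$ with means $40nW_i/N$. Apply the given test or estimate to $n$ of these $\sum_iY_i$ observations, chosen and ordered at random. If there are fewer than $n$, output a fixed nominal distribution. Given $\xi$ and the event $\sum_iY_i\ge n$, the input is an i.i.d. sample from $p$.

We have $a^2\le Cc^2N/(n\Lambda(N))$ and $\Lambda(N)\ge1$. By Lemma 1, for small enough $c$, the marked and unmarked laws of each count are within total variation distance
$$t=\frac{t_0}{e+N/\ell}.\tag{9}$$

*The marks cannot be recovered.* We construct a probability measure $\mathbb P'$ with $\mathbb P\ge\delta^{1/4}\mathbb P'$, under which every randomized function $\hat\theta$ of the counts satisfies
$$\mathbb P'\{\hat\theta\text{ and }\theta\text{ differ in at least }(1-\eta)m\text{ blocks}\}\ge\tfrac12.\tag{10}$$

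In case II, take $\mathbb P'=\mathbb P$. The blocks are independent. Whichever group of a block is marked, the law of its counts is within total variation distance $Mt$ of the law with no marked group. For small $t_0$, (9) gives $Mt\le1/q$. Each mark is therefore guessed correctly with probability at most $2/q\le\eta/2$. Markov's inequality gives (10).

In case I, let $P_{i,0}$ and $P_{i,1}$ be the unmarked and marked laws of $Y_i$. Given all variables so far, retain each point $i$ independently with probability
$$\frac{\min(P_{i,0}(Y_i),P_{i,1}(Y_i))}{P_{i,e_i(\theta)}(Y_i)}.$$
Let $\mathbb P'$ be $\mathbb P$ conditioned on all points being retained. For small $t_0$, this event has probability at least $(1-t)^N\ge e^{-2t_0\ell}\ge\delta^{1/4}$. Under $\mathbb P'$, the mark $\theta$ is uniform and independent of the counts, so (10) holds.

*Distances.* Define
$$\begin{aligned}Z={}&\sum_{\text{marked groups }\Gamma}\Big(2M-\sum_{i\in\Gamma}|\xi_i|\Big)^++\Big(\sum_{e_i(\theta)=1}|\xi_i-1|-S\Big)^+\\&+\sum_{e_i(\theta)=0}|\xi_i|+\Big|\sum_i\sigma_i\xi_i\Big|+a\sum_i\xi_i^2 .\end{aligned}$$
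Under $\mathbb P'$ and given $\theta$, the $\xi_i$ are independent. Each has its original law conditioned on an event of probability at least $1-t$. By the Cauchy–Schwarz inequality, this conditioning changes the means of $\xi_i$, $|\xi_i|$ and $|\xi_i-1|$ by at most $C\sqrt t$. Second moments stay bounded.

Bound each centered sum by its standard deviation, and use that the signs cancel within each group. Lemma 1 then gives
$$\mathbb E'Z\le S\left((q+1)\gamma+C(M^{-1/2}+\sqrt t+a)\right)\le\frac{\eta S}{100},$$
provided $M_0$ is large and $t_0,c$ are small. Call $(\theta,\xi)$ *regular* if $Z\le\eta S$. This event has $\mathbb P'$-probability at least $0.99$.

Expanding the square in $W_i$ gives
$$\sum_i\left|p_i-\frac{1+2a\sigma_i\xi_i}N\right|\le\left|\frac1N\sum_iW_i-1\right|+\frac{a^2}N\sum_i\xi_i^2\le\frac{2a}N\left(\Big|\sum_i\sigma_i\xi_i\Big|+a\sum_i\xi_i^2\right).$$
So the last two terms of $Z$ control the error made by computing distances from $\xi$ directly. For a regular pair, it follows that
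$$\|p-p^\theta\|\le\frac{2a}N(S+Z)\le(1+\eta)D.\tag{11}$$
In particular, $p$ is within $3D\le6\epsilon/\eta$ of the uniform distribution.

Suppose that $\theta'$ differs from $\theta$ in at least $(1-\eta)m$ blocks. In each such block, the group marked by $\theta$ contributes $\sum|\xi_i|$ to $\sum_i|\xi_i-e_i(\theta')|$. The group marked by $\theta'$ contributes at least $M-\sum|\xi_i|$. Hence
$$\|p-p^{\theta'}\|\ge\frac{2a}N\big(3(1-\eta)S-Z\big)\ge(3-4\eta)D.\tag{12}$$
Suppose in addition that $(\theta',\xi')$ is regular, with corresponding $p'$ and $Z'$. Using $|\xi_i-\xi_i'|\ge\big||\xi_i|-|\xi_i'|\big|$ on the two marked groups of each such block, we get
$$\|p-p'\|\ge\frac{2a}N\big(4(1-\eta)S-Z-Z'\big)\ge(4-6\eta)D.\tag{13}$$

*Conclusion.* Say that the output *fails* if the event in (2) occurs for the true distribution $p$.

For tests, $(3-4\eta)D-\alpha(1+\eta)D\ge3\eta D>\epsilon$. By (10)–(12), the pair is regular and the test fails with $\mathbb P'$-probability at least $0.49$.

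For estimates, draw a conditionally independent copy $(\theta',\xi')$ from the $\mathbb P'$-law of $(\theta,\xi)$ given the counts. Apply (10) with $\hat\theta=\theta'$. With probability at least $0.48$, both pairs are regular and (13) holds. The output is then at distance at least $(2-3\eta)D$ from one of $p,p'$. It fails for that one, because $(2-3\eta)D-\alpha(1+\eta)D\ge5\eta D>\epsilon$. By symmetry, the original pair is regular and the estimate fails with $\mathbb P'$-probability at least $0.24$.

For a regular pair and small $c$, we have $\sum_iW_i\ge N/2$. Under $\mathbb P$, the total count is then Poisson with mean at least $20n$. By Chernoff's bound, it is less than $n$ with probability at most $e^{-11n}\le\delta^{11}$. Thus the pair is regular, the sample is large enough, and the output fails, with $\mathbb P$-probability at least
$$0.24\,\delta^{1/4}-\delta^{11}>\delta .$$
Some regular $p$ therefore violates (2). □

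**Proof of the lower bounds in Theorem 2.** Part (a) follows from Lemma 2.

For (b), choose $0<\zeta\le1/4$ so that $\alpha'=\alpha(1-2\zeta)^{-d}$ is still below the relevant threshold, three or two. For an integer $L\ge2$, divide $[1/4,3/4]^d$ into $N=L^d$ equal cubes. Let $\phi_i$ be the uniform density on the $i$th cube, convolved with a fixed smooth density rescaled to have support in $[-\zeta/(2L),\zeta/(2L)]^d$. For $p\in\mathcal P_N$, put
$$f_p=f_0+2^{-d}\sum_i(p_i-1/N)\phi_i .$$
The function $f_0-2^{-d}N^{-1}\sum_i\phi_i$ is nonnegative. Hence $f_p$ is a density, and an observation from $f_p$ can be simulated from one from $p$. Also $\|f_p-f_{p'}\|\le2^{-d}\|p-p'\|$.

Let $Q_i$ be the $i$th cube shrunk about its center by the factor $1-2\zeta$, and let $\kappa=2^{-d}(1-2\zeta)^d$. To any density $\hat f$, associate the vector
$$\hat p_i=\frac1N+\frac1\kappa\int_{Q_i}(\hat f-f_0).$$
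This map sends $f_p$ to $p$, and $\kappa\|\hat p-p\|\le\|\hat f-f_p\|$. A guarantee with factor $\alpha$ and remainder $\kappa\epsilon$ for the densities $f_p$ thus gives one with factor $\alpha'$ and remainder $\epsilon$ for the vectors $p$. Tests are mapped to tests.

We have $\omega_r(\phi_i,h)\le C\min(1,Lh)^r$. If $p$ is within $C\epsilon$ of the uniform distribution, then
$$\omega_r(f_p,h)\le A_0h^r/2+C'\epsilon\min(1,Lh)^r .$$
Admissibility gives $\omega(h)\ge A_0h^r$ and $\omega(h)\ge\omega(1/L)\min(1,Lh)^r$. So $f_p\in\mathcal F_\omega$ whenever $2C'\epsilon\le\omega(1/L)$. By Lemma 2,
$$\epsilon^*(\mathcal F_\omega)\ge c\min\big(1,\ \omega(1/L),\ \psi(L^d)\big).\tag{14}$$

Let $\rho$ be the right side in (b), and take the smallest $L\ge2$ with $\psi(L^d)\ge\rho/2$. Then $\omega(1/(L-1))\ge\rho/2$. For $L>2$ this follows from the definition of $\rho$, and for $L=2$ from $\omega(1)\ge1$. Hence $\omega(1/L)\ge2^{-r-1}\rho$, and (14) completes the proof. □

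## 2 Discussion

METHODOLOGY. Smoothing a nonsmooth functional and estimating the result without bias, with matching lower bounds from nearly indistinguishable priors, goes back to Lepski, Nemirovski and Spokoiny [18]. See also [5, 10, 14, 22]. Han et al. [11] obtained an $n\log n$ effect for the entropy of a density. Hao and Orlitsky [12] proved sample amplification bounds for individual discrete distributions.

The contour integral behind (4) is a form of analytic depoissonization [13], and complex analysis is used for related mixture problems in [20]. Inequality (8) is of Bohr's type for functions with a spectral gap. The rare large perturbations that produce the factor three are in the spirit of [4], and examples with many candidates that force nearly this factor on average appear in [1].

Here we smooth in the square root of the Poisson mean, so that one formula with bounded increments covers both sparse and dense counts. Lemma 1 then hides the perturbations while losing arbitrarily little of the factor three.

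SMOOTH DENSITIES. Take the Nikolskii class $\omega(h)=Ah^s$, with fixed $0<s\le r$ and $A\ge A_0$. Put
$$\Lambda_n=\log\left(e+\frac{n^{d/(2s+d)}}{\log(k/\delta)}\right).$$
At $h=(n\Lambda_n)^{-1/(2s+d)}$ we have $\Lambda(h^{-d})\asymp\Lambda_n$, and $\omega(h)$ balances the first term of $\psi(h^{-d})$. Theorem 2 gives
$$\epsilon^*\asymp\min\left(1,\ (n\Lambda_n)^{-s/(2s+d)}+\sqrt{\frac{\log(1/\delta)}n}\right).\tag{15}$$
For fixed $k$ and $\delta$, the optimal remainder of a test is $O(n^{-1/2})$ at factor $3$. It is of order $(n\log n)^{-s/(2s+d)}$ at factor $2.99$, as at factor $1$.

IS DENSITY ESTIMATION NECESSARY? In these models, the answer depends on the required confidence. At fixed $k$ and $\delta$, the gap that can be detected is smaller than the error of density estimation by a power of a logarithm.

Now require the error bound $\delta=e^{-c_0n\epsilon^2}\le1/10$, for a fixed $c_0>0$ and a small gap $\epsilon$, uniformly over $\mathcal P_N$ and over pairs of nominal distributions. With $x=N/(n\epsilon^2)$, Theorem 2 forces $x\le C\log(e+x/c_0)$. So $x$ is bounded, and $n$ must be at least of order $N/\epsilon^2$. In the same way, (15) forces $\epsilon\ge cn^{-s/(2s+d)}$. Thus a uniform exponent of order $n\epsilon^2$, as in (1), requires the sample size of density estimation.

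CHOOSING AMONG DENSITY ESTIMATES. Suppose that $f$ lies in the Nikolskii class above, and hold out $\lceil n/\sqrt{\log n}\rceil$ observations. From the others, build any $k\le\exp(n^\beta)$ estimates $f_{n,j}$ that are densities, where $\beta<d/(2s+d)$. Apply the test of Theorem 2 to the held-out data with $\delta=1/n$. Then
$$\mathbb E\|\hat f-f\|\le\mathbb E\min_j\|f_{n,j}-f\|+O\left((n\sqrt{\log n})^{-s/(2s+d)}\right),$$
uniformly over the class. The leading constant is one, and the remainder is of smaller order than the minimax rate $n^{-s/(2s+d)}$. The rule uses $r$, but not $s$ or $A$.

LIMITATIONS. The lower bounds use nominal densities chosen for the accuracy in question, and a particular fixed list may be easier. They concern smoothness measured in $L_1$, and are not claimed for the smaller Hölder classes defined by the supremum norm. We have not determined how the constants behave as $\alpha$ approaches its threshold, and we make no claim about computational efficiency.
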